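\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\rv}{\tilde{\omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}

\title{Moments of Logarithmic Order Approximately Determine Two-Stage Programs with Independent Right-Hand-Side Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
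\maketitle

{\bf Abstract.} We determine how many moments an ambiguity set must fix before the worst-case cost of a two-stage program is essentially its nominal cost. We consider fixed linear or semidefinite recourse of size $n$ with a compact dual region. The right-hand side is affine in a random vector whose nominal distribution is Gaussian or has independent, compactly supported components. The ambiguity set fixes all mixed moments of degree at most $q$ in the first case, and all marginals of $q$ components in the second. If $q\ge C\epsilon^{-3/2}\log(2n/\eta)$, then the expected recourse cost under every member of the set lies between the two nominal costs obtained by dividing and multiplying the deviations from the mean by $1+\epsilon$. The additive error is $\eta$ times a scale of the data. This order does not depend on the number of random variables or on their marginals, and its dependence on $n$ is optimal. For $\eta=1/n$ and $C\le q\le(\log n)/C$, the scaling factor needed in the worst case is $n^{\Theta(1/q)}$. At logarithmic order, the distributionally robust problem can therefore be solved, up to the $1+\epsilon$ scaling, by sequential sampling with one subproblem per iteration and no distribution separation problem.

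\section{Introduction}

In a two-stage stochastic program, a decision $x$ is fixed before a random vector $\rv$ is observed, and a recourse cost is paid afterwards. Given a nominal distribution $P^\star$, the problem is
\begin{align}\label{eq:sp}
\min~\{c^\top x+\EE_{P^\star}[Q(x,\rv)]~|~x\in\cX\}.
\end{align}
When only some moments of $P^\star$ are trusted, distributionally robust optimization (DRO) replaces \eqref{eq:sp} by
\begin{align}\label{eq:dro}
\min~\Big\{f(x):=c^\top x+\sup_{P\in\PP_q}\EE_P[Q(x,\rv)]~\Big|~x\in\cX\Big\}.
\end{align}
Here $\PP_q$ contains the distributions that agree with $P^\star$ up to order $q$; see \eqref{eq:amb}. The recourse cost is
\begin{align}\label{eq:recourse}
Q(x,\omega):=\inf~\{\langle g,y\rangle~|~Wy=r(\omega)-T(\omega)x,\ y\in\mathcal K\},
\end{align}
where $\mathcal K$ is either $\RR^n_+$ or the cone of positive semidefinite $n\times n$ matrices. We call $n$ the \emph{size} of the recourse problem.

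Gangammanavar and Bansal \cite{GB} solve problems of this type, with linear recourse, by distributionally robust stochastic decomposition (DRSD). Their method draws observations from $P^\star$ one at a time. In each iteration, a distribution separation problem finds the worst reweighting of the sample that preserves the sample moments. Their guarantee is asymptotic. The reweighted sample underestimates the worst case on average, and their test problems have supports with up to $10^{81}$ points. On the largest of these problems, separation takes more than three quarters of the running time.

This raises two questions. How much ambiguity is left once moments of order $q$ are fixed? And when can a small sample from one distribution control the worst case over all of $\PP_q$? Convexity of $Q(x,\cdot)$ is not enough to give a useful answer, because general convex functions require $q$ proportional to the number of random variables. We show that the relevant parameter is the logarithm of the size of the recourse problem.

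We measure ambiguity by inflating the randomness. Let $\mu=\EE_{P^\star}[\rv]$, and for $\kappa>0$ put
\begin{align}\label{eq:inflate}
\omega_\kappa:=\mu+\kappa(\omega-\mu),\qquad \cQ_\kappa(x):=\EE_{P^\star}[Q(x,\rv_\kappa)].
\end{align}

\subsection{Contributions}
Our results assume fixed recourse, a compact dual region, right-hand sides that are affine in $\omega$, and a Gaussian or compactly supported product distribution $P^\star$. The scale $R$ below is defined in \eqref{eq:scale}.
\begin{enumerate}
\item \emph{A Dimension-Free Comparison Theorem}: If $q\ge C\epsilon^{-3/2}\log(2n/\eta)$, with $\epsilon,\eta\in(0,1]$, then
\[
\cQ_{1/(1+\epsilon)}(x)-\eta R\ \le\ \EE_P[Q(x,\rv)]\ \le\ \cQ_{1+\epsilon}(x)+\eta R\qquad\forall x\in\cX,\ P\in\PP_q .
\]
This holds for linear and semidefinite recourse, and it allows discrete marginals and arbitrarily rare events. Theorem~\ref{thm:main} covers every inflation factor.
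\item \emph{Matching Lower Bounds}: For fixed $\epsilon$ and $\eta=1/n$, order $\Omega(\log n)$ is necessary, even for linear recourse. For $\eta=1/n$ and $C\le q\le(\log n)/C$, the inflation needed in the worst case is $n^{\Theta(1/q)}$. The factor $\epsilon^{-3/2}$ cannot be improved beyond $1/(\epsilon\log(1/\epsilon))$.
\item \emph{Sequential Sampling without Separation}: At logarithmic order, \eqref{eq:dro} is bracketed by two ordinary stochastic programs. Sampling from the inflated one gives a decision whose worst-case cost is bounded from above, with the usual Monte Carlo error (Corollary~\ref{cor:sampling}).
\end{enumerate}

\subsection{Related work}
DRSD extends the stochastic decomposition method of Higle and Sen \cite{HS}. Most work on moment ambiguity concerns orders one and two; see, for example, \cite{DY}. With given mean and covariance, right-hand-side uncertainty makes the two-stage problem NP-hard \cite{BDNT}. Agrawal et al.\ \cite{ADSY} compare the worst case over given univariate marginals with the independent distribution, under conditions such as submodularity. Higher moments are matched in scenario generation \cite{HW,MP}. Recent papers show that, in other models, even many exact moments can carry little information \cite{CRZ,MSV}. We are not aware of a published dimension-free comparison for general recourse problems at logarithmic order.

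In complexity theory, Braverman \cite{Bra} proved that small constant-depth circuits cannot distinguish polylogarithmic independence from full independence. Our theorem is an analogue for the optimal values of small conic programs.

The closest techniques come from lower bounds on extended formulations. These start from a factorization of the slack \cite{Yan,GPT}, suitably normalized \cite{BDP}. Lee, Raghavendra and Steurer \cite{LRS} replace semidefinite factors by low-degree squares, and Kothari and Lin \cite{KL} recently strengthened their bounds. Fawzi \cite{Faw} applies the noise operator to nonnegative factors.

The closest work is the preprint \cite{ELB}. It proves that a positive semidefinite matrix function on the uniform cube is, after noise, near a low-degree positive semidefinite polynomial. It then uses bounded independence to obtain exponential lower bounds on formulations. Its plan is to write the smoothed function as the Gram matrix of a wide factor that is itself smooth, plus a small remainder, and to square a polynomial approximation of that factor. Section~\ref{sect:poly} has the same plan, and we claim no priority for Theorem~\ref{thm:poly} on the uniform cube. We need the statement for every product measure and every noise level, in the $L^2$ norm and with a dimension-free logarithmic degree, so we give a complete proof.

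Three further ideas are borrowed. Lemma~\ref{lem:initial} is a matrix form of the semigroup interpolation used for gradient estimates \cite{BL}. The iteration in Proposition~\ref{prop:newton}, which converges quadratically with summable losses, is in the spirit of Moser \cite{Mos}. The complex-analytic step in Lemma~\ref{lem:truncate} follows \cite{MN,EI}.

\subsubsection*{Organization}
Section~\ref{sect:setup} describes the ambiguity sets and the recourse function. Section~\ref{sect:poly} constructs the polynomial approximations. We prove the comparison theorem in \S\ref{sect:main} and the lower bounds in \S\ref{sect:lower}, and we conclude in \S\ref{sect:conclusion}. Three supporting proofs are in Appendix~\ref{sect:proofs}.

\subsubsection*{Notations and Definitions}
We write $|\cdot|$ for Euclidean, Frobenius and Hilbert space norms, and $\preceq$ for the semidefinite order. Inequalities between functions hold at every point. Expectations of functions of $\omega$ are taken under $P^\star$ unless another distribution is shown, and $\|h\|_p=(\EE|h|^p)^{1/p}$. All functions are Borel and all Hilbert spaces are separable. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between statements.

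\section{The Ambiguity Set and the Recourse Function}\label{sect:setup}
We make the following assumptions throughout.
\begin{enumerate}[label=(A\arabic{enumi})]
\item The set $\cX$ is nonempty, convex and compact.
\item The dual region $\Pi:=\{\pi~|~g-W^\top\pi\in\mathcal K\}$ is nonempty and compact.\label{a:dual}
\item The data $g$ and $W$ are deterministic, and $r$ and $T$ are affine in $\omega$.
\item The nominal distribution is of one of two types:
\begin{itemize}
\item[(P)] $P^\star=P_1\otimes\dots\otimes P_m$ on $\Omega=\Omega_1\times\dots\times\Omega_m$, where each $\Omega_i$ is a compact subset of a Euclidean space;
\item[(G)] $P^\star$ is the standard Gaussian distribution on $\Omega=\RR^m$.
\end{itemize}
\end{enumerate}
Apart from affinity, the first three assumptions are made in \cite{GB} as well. Independence concerns only the underlying vector $\omega$, so the entries of $r$ and $T$ may be correlated.

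By \ref{a:dual} there is no duality gap in \eqref{eq:recourse}. Thus
\[
Q(x,\omega)=\max_{\pi\in\Pi}\pi^\top[r(\omega)-T(\omega)x],
\]
which is finite also for $\omega\notin\Omega$. Additive errors are measured in units of
\begin{align}\label{eq:scale}
R:=\diam(\Pi)\cdot\max_{x\in\cX}\|r(\cdot)-T(\cdot)x\|_4 .
\end{align}
If $\Pi$ is a single point, then $Q(x,\cdot)$ is affine and there is nothing to prove. We exclude this case.

\subsection{Moment-based Ambiguity Sets}
In case (G), let $\cD_k$ be the space of polynomials of degree at most $k$. In case (P), let $\cD_k$ be the span of the bounded functions that depend on at most $k$ components. We say that the members of $\cD_k$ have \emph{degree} at most $k$, and we use the same term for functions with values in a Hilbert space. Degrees are subadditive under multiplication, and affine functions have degree at most one. Define
\begin{align}\label{eq:amb}
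\PP_q:=\{P\text{ a distribution on }\Omega~|~\EE_P[\psi]=\EE_{P^\star}[\psi]\quad\forall\psi\in\cD_q\}.
\end{align}
In case (P), this fixes the marginals of order $q$. Suppose that each $\Omega_i$ consists of at most $a$ real numbers. Then every distribution on $\Omega$ that matches the mixed moments of degree at most $(a-1)q$ belongs to $\PP_q$.

Inflation is tied to the \emph{noise operator} $\N_s$, $s\ge0$. In case (P), let $E_i$ integrate out component $i$ and put $D_i=\mathrm{id}-E_i$. Then
\[
\N_s:=\prod_{i=1}^m(E_i+e^{-s}D_i),
\]
which averages over resampling each component with probability $1-e^{-s}$. In case (G), $\N_sh(\omega):=\EE[h(e^{-s}\omega+\sqrt{1-e^{-2s}}\,\rv)]$.

In both cases $\N_s$ is a self-adjoint Markov semigroup, and $\N_sh=\sum_je^{-js}h_j$. Here $h_j$ is the Hoeffding or Hermite component of $h$ of degree $j$, and it is orthogonal to all functions of smaller degree. In case (P), for bounded $h$, the components are defined at every point by
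\[
h_j=\sum_{|\mathcal I|=j}\ \prod_{i\in\mathcal I}D_i\prod_{i\notin\mathcal I}E_i\,h .
\]
For an affine function $b$ we have
\begin{align}\label{eq:affine}
(\N_sb)(\omega)=b(\omega_{e^{-s}}).
\end{align}

\subsection{The Recourse Problem}
The size $n$ enters our analysis only through the following normalized form of duality.

\begin{proposition}\label{prop:slack}
There is an affine map $Z$ from $\aff\Pi$ to the symmetric matrices of some order $n'\le n$ such that $Z(\pi)\succeq0$ and $\tr Z(\pi)\le n$ for $\pi\in\Pi$. Moreover, there is a Borel map $b\mapsto Y_b\succeq0$ with $\tr Y_b\le\diam(\Pi)|b|$ and
\begin{align}\label{eq:slack}
\max_{\pi'\in\Pi}\pi'^\top b-\pi^\top b=\langle Y_b,Z(\pi)\rangle\qquad\forall\pi\in\aff\Pi .
\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{sect:proofs}. \end{proof}

We will apply noise to \eqref{eq:slack} and then discard the terms of high degree. Both operations preserve the identity. The difficulty is that truncation may destroy semidefiniteness, and a member of $\PP_q$ may live entirely on a set that $P^\star$ almost never visits. To rule out a large violation there, we need a nearby polynomial that is positive semidefinite at \emph{every} point.

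\section{Approximation by Positive Semidefinite Polynomials}\label{sect:poly}

\begin{theorem}\label{thm:poly}
Let $s>0$ and $t\ge1$. Let $Y$ be a symmetric $n\times n$ matrix function on $\Omega$ with $0\preceq Y\preceq I$. There is a matrix function $M\succeq0$ of degree at most $C_0t/\min\{s,s^{3/2}\}$ such that
\[
\|\N_sY-M\|_2\le5ne^{-t}.
\]
\end{theorem}

We work in case (P) for the rest of this section. Case (G) follows by a limit.

\subsection{Factors and Marks}
A \emph{factor} is a bounded function $H:\Omega\to\mathcal H^n$, where $\mathcal H$ is a Hilbert space. We view it as a matrix with $n$ rows in $\mathcal H$, and write $[H]=HH^\top$ for its Gram matrix. Operators on functions act on each row. Since $v^\top[H]v=|v^\top H|^2$, pointwise norm inequalities for such operators give semidefinite inequalities for Gram matrices. Note also that $[H+H']\preceq2[H]+2[H']$.

For an $\mathcal H$-valued function $h$, let $S_ih(\omega)$ be the function $\omega_i'\mapsto D_ih(\omega_{-i},\omega_i')$, regarded as an element of $L^2(P_i;\mathcal H)$. It does not depend on $\omega_i$, and $|S_ih|^2=E_i|D_ih|^2$. Define
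\[
V^i_{\rho,\alpha,\beta}h:=(E_ih+\rho D_ih)\oplus\sqrt\alpha\,D_ih\oplus\sqrt\beta\,S_ih,\qquad V_{\rho,\alpha,\beta}:=\prod_{i=1}^mV^i_{\rho,\alpha,\beta}.
\]
The operators for different $i$ commute, up to the natural identification of their value spaces. The function $V_{\rho,\alpha,\beta}h$ has $3^m$ orthogonal summands. In a summand, we call $i$ \emph{marked} if the second or third term was chosen for $i$. The coefficients $\alpha$ and $\beta$ only rescale summands. Hence $[V_{\rho,\alpha,\beta}H]$ is nondecreasing in $\alpha,\beta\ge0$.

For $\rho=e^{-s}$ and $u=1-\rho$, put $U_s:=V_{\rho,\rho u,u}$. Let $U_s^k$, $U_s^{\le\ell}$ and $U_s^{>\ell}$ keep the summands with exactly $k$, at most $\ell$ and more than $\ell$ marks, respectively. For one component,
\[
|E_ih+\rho D_ih|^2+\rho u|D_ih|^2+uE_i|D_ih|^2=\rho|h|^2+uE_i|h|^2 .
\]
Applying this to every component gives
\begin{align}\label{eq:split}
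[U_s^{\le\ell}H]+[U_s^{>\ell}H]=[U_sH]=\N_s[H].
\end{align}
Thus noise lets us remove the summands with many marks, and what we remove is positive semidefinite. We measure the roughness of a factor by
\[
\Gamma(H):=\sum_i\big([D_iH]+E_i[D_iH]\big)=\sum_i\int[H(\omega)-H(\omega_{-i},\omega_i')]\,dP_i(\omega_i').
\]

Part (b) of the next lemma says that a low rate of marks in one application of noise is rarely followed by a higher rate in the next.

\begin{lemma}\label{lem:marks}
Let $H$ be a factor.
\begin{enumerate}[label=(\alph*)]
\item We have $\sum_kk[U_s^kH]\preceq(1-e^{-s})\,\N_s\Gamma(H)$ and $\Gamma(U_sH)\preceq\N_s\Gamma(H)$.
\item Let $0<s_1\le s_2$, $u_j=1-e^{-s_j}$ and $0<\lambda_1\le\lambda_2$. Then
\[
\big[U_{s_2}^{>\lambda_2u_2}U_{s_1}^{\le\lambda_1u_1}H\big]\preceq\exp\Big(-\frac{(\lambda_2-\lambda_1)^2u_1}{6\lambda_2}\Big)\,\N_{s_1+s_2}[H].
\]
\end{enumerate}
\end{lemma}
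\begin{proof}
(a) Let $X_i\succeq0$ be obtained from $[D_iH]$ by applying the noise to all components except $i$. The summands of $U_sH$ in which $i$ is marked have total Gram matrix $\rho uX_i+uE_iX_i$. Also, $[D_iU_sH]=(\rho^2+\rho u)X_i=\rho X_i$. Sum over $i$ and compare with
\[
\N_s\Gamma(H)=\sum_i\big(\rho X_i+(2-\rho)E_iX_i\big).
\]

(b) Consider $V^i_{\rho_2,\alpha_2,\beta_2}V^i_{\rho_1,\alpha_1,\beta_1}h$. Its summands are $E_ih+\rho_1\rho_2D_ih$ and scalar multiples of $D_ih$ and $S_ih$. Collecting the multiples shows that it equals $V^i_{\rho,\alpha,\beta}h$, up to a fixed isometry of the value space, where
\[
\rho=\rho_1\rho_2,\qquad \rho^2+\alpha=(\rho_1^2+\alpha_1)(\rho_2^2+\alpha_2),\qquad \beta=\beta_1+(\rho_1^2+\alpha_1)\beta_2 .
\]
Let $0\le a\le u_1/2$, $z_1=1-a/u_1$ and $z_2=1+a/u_2$. Take $\rho_j=e^{-s_j}$, $\alpha_j=z_j\rho_ju_j$ and $\beta_j=z_ju_j$. Then
\[
\rho^2+\alpha=\rho(1-a)(1+a)\le\rho,\qquad \beta=u_1-a+\rho_1(1-a)(u_2+a)\le u_1+\rho_1u_2=1-\rho .
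\]
By monotonicity in $\alpha$ and $\beta$, and by \eqref{eq:split},
\[
\sum_{k_1,k_2}z_1^{k_1}z_2^{k_2}\big[U_{s_2}^{k_2}U_{s_1}^{k_1}H\big]\preceq\N_{s_1+s_2}[H].
\]
The claimed inequality therefore holds with the coefficient $z_1^{-\lambda_1u_1}z_2^{-\lambda_2u_2}$. For $0\le y\le1/2$ we have $-\log(1-y)\le y+y^2$ and $\log(1+y)\ge y-y^2/2$. Since $u_1\le u_2$, the logarithm of the coefficient is at most
\[
-a(\lambda_2-\lambda_1)+\frac{3\lambda_2a^2}{2u_1}.
\]
Choose $a=(\lambda_2-\lambda_1)u_1/(3\lambda_2)$.
\end{proof}

\subsection{An Initial Factor}

\begin{lemma}\label{lem:initial}
If $e^{-t}I\preceq F\preceq I$ and $s>0$, then there is a factor $H$ with $[H]=\N_sF$ and $\Gamma(H)\preceq(t/s)\,\N_sF$.
\end{lemma}
\begin{proof}
Put $F_\tau=\N_\tau F$ and $K_\tau^\xi=(F_\tau+\xi I)^{-1}$ for $\xi>0$. Let $H_\tau=(F_\tau K_\tau^\xi)_{\xi>0}$, a factor with rows in $L^2((0,\infty);\RR^n)$. Since $F_\tau K^\xi_\tau=I-\xi K_\tau^\xi$, we have
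\[
[H_\tau]=\int_0^\infty F_\tau^2(F_\tau+\xi I)^{-2}d\xi=F_\tau,\qquad \Gamma(H_\tau)=\int_0^\infty\xi^2\,\Gamma(K_\tau^\xi)\,d\xi .
\]
Fix $\xi$ and $\tau$, write $K=K_\tau^\xi$, and let a prime denote evaluation at $(\omega_{-i},\omega_i')$. Expanding the product gives
\[
K'-K+K(F_\tau'-F_\tau)K=(K'-K)(F_\tau'+\xi I)(K'-K)\succeq\xi(K'-K)^2 .
\]
The generator of $\N_\tau$ is $\mathcal L=\sum_i(E_i-\mathrm{id})$, and $\partial_\tau K=-K(\mathcal LF_\tau)K$. Integrating the last inequality over $\omega_i'$ and summing over $i$, we obtain
\[
-\frac{d}{d\tau}\N_{s-\tau}K_\tau^\xi=\N_{s-\tau}\big(\mathcal LK+K(\mathcal LF_\tau)K\big)\succeq\xi\,\N_{s-\tau}\Gamma(K_\tau^\xi).
\]
Because $F\preceq I$, we have $FK_0^\xi\succeq F/(1+\xi)$. Therefore
\[
\int_0^s\xi^2\,\N_{s-\tau}\Gamma(K_\tau^\xi)\,d\tau\preceq\xi\big(\N_sK_0^\xi-K_s^\xi\big)=F_sK_s^\xi-\N_s(FK_0^\xi)\preceq F_sK_s^\xi-\frac{F_s}{1+\xi}.
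\]
Integration over $\xi$ yields
\[
\int_0^s\N_{s-\tau}\Gamma(H_\tau)\,d\tau\preceq-F_s\log F_s\preceq tF_s .
\]
Finally, let $H=s^{-1/2}(U_{s-\tau}H_\tau)_{0\le\tau\le s}$, with rows in an $L^2$ space over $\tau$. By \eqref{eq:split}, $[H]=F_s$. By Lemma~\ref{lem:marks}(a) and the last display, $\Gamma(H)\preceq(t/s)F_s$.
\end{proof}

\subsection{Repeated Truncation and Correction}
With the initial factor, Markov's inequality allows us to keep $O(t)$ marks at the cost of a small constant relative error. We need the error $e^{-t}$ with the same order of marks. After each truncation, we rescale the remaining factor so that its Gram matrix is exact again. Restoring a fraction $\delta$ of the Gram matrix changes the factor by a relative amount of at most $\delta$. The Gram matrix of that change has relative size at most $\delta^2$, so the error is squared in each round.

\begin{proposition}\label{prop:newton}
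Let $t=2^J$ for an integer $J\ge1$, let $s>0$, and let $e^{-t}I\preceq F\preceq I$. There are $\sigma\in[s/2,s]$, $\ell\le C_1t$ and a factor $H$ with $[H]\preceq I$ such that $G=U_\sigma^{\le\ell}H$ satisfies
\[
(1-e^{-t})\,\N_sF\preceq[G]\preceq\N_sF .
\]
\end{proposition}
\begin{proof}
Put $\bar u=\min\{s,1\}/32$ and $\Lambda=180t/\bar u$. For $0\le j<J$, let
\[
\gamma_j=(2^j/t)^{1/3},\qquad u_j=\bar u\gamma_j,\qquad s_j=-\log(1-u_j)\le2u_j .
\]
Then $\sum_{j<J}\gamma_j<4$ and $\sum_{j<J}s_j\le s/4$. Let $s_J=3s/4-\sum_{j<J}s_j\ge s/2$ and $u_J=1-e^{-s_J}$. We have $\bar u\le u_J\le32\bar u$, so $u_0\le\dots\le u_J$. Define
\[
\lambda_0=\Lambda,\qquad\lambda_{j+1}=\lambda_j+\Lambda\gamma_j\le5\Lambda,\qquad\ell_j=\lambda_ju_j,\qquad\delta_j=\tfrac14e^{-2^j}.
\]
Let $F_0=\N_{s/4}F$ and $F_{j+1}=\N_{s_j}F_j$. Then $e^{-t}I\preceq F_j\preceq I$ and $F_{J+1}=\N_sF$. We construct factors $H_0,\dots,H_J$ such that
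\begin{align}\label{eq:invariant}
[H_j]=F_j,\qquad[U_{s_j}^{>\ell_j}H_j]\preceq\delta_jF_{j+1}.
\end{align}

Take $H_0$ from Lemma~\ref{lem:initial}, applied with time $s/4$. By Lemma~\ref{lem:marks}(a),
\[
[U_{s_0}^{>\ell_0}H_0]\preceq\frac{u_0}{\ell_0}\cdot\frac{4t}{s}F_1=\frac{\bar u}{45s}F_1\preceq\delta_0F_1 .
\]

Suppose that \eqref{eq:invariant} holds for some $j<J$. Put
\[
G_j=U_{s_j}^{\le\ell_j}H_j,\qquad\Sigma=F_{j+1}^{-1/2}[G_j]F_{j+1}^{-1/2},\qquad H_{j+1}=F_{j+1}^{1/2}\Sigma^{-1/2}F_{j+1}^{-1/2}G_j .
\]
By \eqref{eq:split} and \eqref{eq:invariant}, $(1-\delta_j)I\preceq\Sigma\preceq I$. Hence $[H_{j+1}]=F_{j+1}$ and
\[
[H_{j+1}-G_j]=F_{j+1}^{1/2}(I-\Sigma^{1/2})^2F_{j+1}^{1/2}\preceq\delta_j^2F_{j+1}.
\]
Applying \eqref{eq:split} to this difference gives
\[
[U_{s_{j+1}}^{>\ell_{j+1}}(H_{j+1}-G_j)]\preceq\delta_j^2F_{j+2}.
\]
For $G_j$ we use Lemma~\ref{lem:marks}(b). Its exponent satisfies
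\[
\frac{(\lambda_{j+1}-\lambda_j)^2u_j}{6\lambda_{j+1}}\ge\frac{\Lambda\bar u\gamma_j^3}{30}=6\cdot2^j,
\]
and $e^{-6\cdot2^j}\le\delta_j^2$. So $[U_{s_{j+1}}^{>\ell_{j+1}}G_j]\preceq\delta_j^2F_{j+2}$ as well. Together, the two bounds give
\[
[U_{s_{j+1}}^{>\ell_{j+1}}H_{j+1}]\preceq4\delta_j^2F_{j+2}=\delta_{j+1}F_{j+2},
\]
which completes the induction.

Take $H=H_J$, $\sigma=s_J$ and $\ell=\ell_J\le160\cdot180\,t$. The claim follows from \eqref{eq:split}, \eqref{eq:invariant} and $\delta_J\le e^{-t}$.
\end{proof}

\subsection{From a Factor to a Polynomial}
A factor with few marks is close to a factor of low degree. We need this in $L^4$, because we will square the approximation.

\begin{lemma}\label{lem:truncate}
Let $[H]\preceq I$, $\sigma>0$, $\ell\ge0$ and $G=U_\sigma^{\le\ell}H$. For every integer $k\ge0$ there is a factor $\widehat G$ of degree at most $k$ with
\[
\|G-\widehat G\|_4\le2\sqrt n\,5^\ell\exp\big(-(k+1)\min\{\sigma,\sigma^{3/2}\}/32\big).
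\]
\end{lemma}
\begin{proof} See Appendix~\ref{sect:proofs}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Increasing $t$ by a factor of at most two, we may assume that $t=2^J$ with $J\ge1$. Apply Proposition~\ref{prop:newton} to $F=(1-e^{-t})Y+e^{-t}I$. This gives $|\N_sY-[G]|\le2\sqrt n\,e^{-t}$ and $|G|\le\sqrt n$. Apply Lemma~\ref{lem:truncate} with
\[
k=\left\lfloor\frac{32(t+\ell\log5+\log2)}{\min\{\sigma,\sigma^{3/2}\}}\right\rfloor ,
\]
so that $\|G-\widehat G\|_4\le\sqrt n\,e^{-t}$. The function $M=[\widehat G]$ is positive semidefinite and has degree at most $2k\le C_0t/\min\{s,s^{3/2}\}$. Moreover,
\[
\|[G]-M\|_2\le\|G-\widehat G\|_4\big(\|G\|_4+\|\widehat G\|_4\big)\le3ne^{-t}.
\]
This proves case (P). Case (G) is derived from it in Appendix~\ref{sect:proofs}.
\end{proof}

\section{Analysis of the Distributionally Robust Problem}\label{sect:main}
We can now prove the main result.

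\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $\kappa>1$, $0<\eta\le1$ and
\begin{align}\label{eq:order}
q\ \ge\ C\left(1+\frac{\log(2n/\eta)}{\min\{\log\kappa,(\log\kappa)^{3/2}\}}\right).
\end{align}
Then, for every $x\in\cX$ and every $P\in\PP_q$,
\begin{align}\label{eq:main}
\cQ_{1/\kappa}(x)-\eta R\ \le\ \EE_P[Q(x,\rv)]\ \le\ \cQ_\kappa(x)+\eta R .
\end{align}
\end{theorem}
\begin{proof}
Let $s=\log\kappa$, $t=2\log(12\kappa n^2/\eta)$ and $k=\lfloor q/2\rfloor$. For large $C$, condition \eqref{eq:order} gives $k\ge1$ and $k\ge C_0t/\min\{s,s^{3/2}\}$. Define
\[
\A h:=\sum_{j\le k}e^{-js}h_j .
\]
This operator is self-adjoint, fixes constants, preserves the mean and takes values in $\cD_k$. It agrees with $\N_s$ on affine functions.

We first show that $\A$ almost preserves semidefiniteness under $P$. Let $Y\succeq0$ be a matrix function of order at most $n$, bounded in case (P), with $\|\tr Y\|_4\le a$ for some $a>0$. We claim that there is a function $M\succeq0$ with
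\begin{align}\label{eq:transfer}
\big(\EE_P|\A Y-M|^2\big)^{1/2}\le6ne^{-t/2}a=\frac{\eta a}{2\kappa n}.
\end{align}
Replace $Y$ by zero where $\tr Y>e^{t/2}a$. This changes $Y$ by at most $a^2/(e^{t/2}a)=e^{-t/2}a$ in $L^2$. Apply Theorem~\ref{thm:poly} to the result divided by $e^{t/2}a$. We obtain $M\succeq0$ of degree at most $k$ with $\|\N_sY-M\|_2\le6ne^{-t/2}a$. The function $\A Y-M$ is an orthogonal projection of $\N_sY-M$, so it satisfies the same bound. Finally, $|\A Y-M|^2$ belongs to $\cD_q$, so it has the same mean under $P$ and $P^\star$. This proves \eqref{eq:transfer}. If $a=0$, then $\A Y=0$ holds $P$-almost surely by the same reasoning, and we take $M=0$.

Now fix $x$, and write $b(\omega)=r(\omega)-T(\omega)x$ and $Q(\omega)=Q(x,\omega)$.

\emph{Upper bound.} Let $h(\omega)=Q(\omega_\kappa)$ and $Y(\omega)=Y_{b(\omega_\kappa)}$, as in Proposition~\ref{prop:slack}. Since $b(\omega_\kappa)=\kappa b(\omega)-(\kappa-1)\EE b$, we have $\|\tr Y\|_4\le2\kappa R$. For each $\pi\in\Pi$,
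\[
h(\omega)-\pi^\top b(\omega_\kappa)=\langle Y(\omega),Z(\pi)\rangle .
\]
Apply $\A$ to both sides. By \eqref{eq:affine}, it maps the function $b(\omega_\kappa)$ to $b(\omega)$. With $M$ as in \eqref{eq:transfer}, we get at every point of $\Omega$
\[
\A h-\pi^\top b=\langle\A Y,Z(\pi)\rangle\ge\langle\A Y-M,Z(\pi)\rangle\ge-n|\A Y-M| .
\]
Maximizing over $\pi$ gives $Q\le\A h+n|\A Y-M|$. We have $\EE_P[\A h]=\EE[\A h]=\cQ_\kappa(x)$. The upper bound follows from \eqref{eq:transfer} with $a=2\kappa R$.

\emph{Lower bound.} Let $\pi(\omega)$ be a Borel choice of a dual solution at $\omega_{1/\kappa}$, and put $\hat\pi=\A\pi$. Since $\A$ is linear and fixes constants, $\hat\pi$ takes values in $\aff\Pi$ and $Z(\hat\pi)=\A(Z(\pi))$. The function $\hat\pi^\top b$ has degree at most $k+1\le q$. By self-adjointness and \eqref{eq:affine},
\[
\EE_P[\hat\pi^\top b]=\EE[\hat\pi^\top b]=\EE[\pi^\top\A b]=\cQ_{1/\kappa}(x).
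\]
Let $M'\succeq0$ be given by \eqref{eq:transfer} for the function $Z(\pi(\cdot))$ and $a=n$. By \eqref{eq:slack},
\[
Q-\hat\pi^\top b=\langle Y_b,Z(\hat\pi)\rangle\ge-\diam(\Pi)\,|b|\,|Z(\hat\pi)-M'| .
\]
Since $q\ge2$, we have $\EE_P|b|^2=\EE|b|^2$. The Cauchy--Schwarz inequality and \eqref{eq:transfer} show that the right-hand side has $P$-mean at least $-\eta R$.
\end{proof}

Two choices of parameters deserve mention. For $\kappa=1+\epsilon\le2$, it suffices that $q\ge C\epsilon^{-3/2}\log(2n/\eta)$. For $\eta=1/n$ and $C\le q\le\log n$, one can take $\kappa=n^{C/q}$. The scale $R$ may be much larger than the recourse cost, but an absolute error $\tau\le R$ corresponds to $\eta=\tau/R$, so $R$ affects the order only through its logarithm.

We next return to the algorithmic question. Let $f_\kappa(x)=c^\top x+\cQ_\kappa(x)$. Let $v_\kappa$ be the minimum of $f_\kappa$ over $\cX$, and let $v$ be the optimal value of \eqref{eq:dro}.

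\begin{corollary}\label{cor:sampling}
Assume (A1)--(A4). Let $\epsilon,\eta\in(0,1]$ and $q\ge C\epsilon^{-3/2}\log(2n/\eta)$.
\begin{enumerate}[label=(\alph*)]
\item On $\cX$ we have
\[
f_1\le f\le f_{1+\epsilon}+\eta R\le f_1+\epsilon(f_2-f_1)+\eta R .
\]
In particular, $v_1\le v\le v_{1+\epsilon}+\eta R$.
\item Let $x^\circ$ minimize $f_1$, and let $L^2=\EE[\max_{\pi\in\Pi}|c-T(\rv_{1+\epsilon})^\top\pi|^2]$. From $N$ independent observations of $P^\star$, with one second-stage problem and one projection onto $\cX$ for each, one can compute $\hat x\in\cX$ with
\[
\EE[f(\hat x)]\le v_{1+\epsilon}+\eta R+\frac{L\diam(\cX)}{\sqrt N},\qquad v_{1+\epsilon}\le v+\epsilon\big(f_2(x^\circ)-f_1(x^\circ)\big).
\]
\item Suppose that $\cD_q$ is finite-dimensional. Define $\hat f^N$ as in \eqref{eq:dro}, but with the approximate ambiguity set of \cite{GB}: the distributions on $N$ independent observations that reproduce the sample means of all $\psi\in\cD_q$. For every $N\ge1$ and $x\in\cX$,
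\[
0\le f(x)-\EE[\hat f^N(x)]\le\epsilon\big(f_2(x)-f_1(x)\big)+\eta R .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from $P^\star\in\PP_q$, Theorem~\ref{thm:main} and the convexity of $\cQ_\kappa(x)$ in $\kappa$.

For (b), inflate each observation and solve the second-stage problem at the current iterate. If $\pi$ is its dual solution, then $c-T(\omega_{1+\epsilon})^\top\pi$ is an unbiased subgradient of $f_{1+\epsilon}$ with second moment at most $L^2$. Take projected subgradient steps with step size $\diam(\cX)/(L\sqrt N)$. The average $\hat x$ of the iterates satisfies $\EE[f_{1+\epsilon}(\hat x)]\le v_{1+\epsilon}+L\diam(\cX)/\sqrt N$ \cite{NJLS}. Now use (a) at $\hat x$ and at $x^\circ$.

For (c), the approximate set contains the empirical distribution, so $\EE[\hat f^N]\ge f_1$. The mean, over samples, of a measurably chosen worst-case distribution belongs to $\PP_q$, so $\EE[\hat f^N]\le f$. Apply (a).
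\end{proof}

\begin{remark}
By part (a), an ordinary upper confidence bound for $f_{1+\epsilon}(\hat x)$, increased by $\eta R$, is an upper confidence bound for the true worst-case cost $f(\hat x)$. Theorem~\ref{thm:main} also applies to scenario generation. One finitely supported $P\in\PP_q$ satisfies \eqref{eq:main} simultaneously for all problems of size $n$ that meet our assumptions.
\end{remark}

\section{Lower Bounds}\label{sect:lower}
The instances in this section have linear recourse, $\mu=0$ and $T=0$, so we omit $x$. The first result shows that the dependence on $n$ in Theorem~\ref{thm:main} is optimal.

\begin{proposition}\label{prop:lower}
Let $q\ge4$ and $n^{1/q}\ge C$. There is an instance of size at most $n$ and a distribution $P\in\PP_q$ such that
\[
\EE_P[Q]>\cQ_\kappa+R/n\qquad\text{for all }0<\kappa\le n^{1/(3q)} .
\]
The nominal distribution can be chosen to be Gaussian, or to be uniform on $\{-1,1\}^m$.
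\end{proposition}
\begin{proof}
Put $\beta=n^{1/q}$ and $m=\lfloor q\beta/12\rfloor\ge q$. For either nominal distribution,
\[
\dim\cD_q\le\binom{m+q}{q}\le(2em/q)^q\le(\beta/2)^q\le n-2 .
\]
By Tchakaloff's theorem \cite{BT}, there is a $P\in\PP_q$ with at most $\dim\cD_q$ atoms $\omega^j$. Choose unit vectors $a_j$ with $a_j^\top\omega^j=|\omega^j|$, and let
\[
Q(\omega)=\max_ja_j^\top\omega .
\]
Here $r(\omega)=(a_j^\top\omega)_j$, and $\Pi$ is a simplex described by at most $n$ inequalities. Since $\EE(a_j^\top\rv)^4\le3$, we have $R\le2\sqrt n$.

Both nominal distributions are subgaussian with variance parameter one, so
\[
\cQ_\kappa\le\kappa\sqrt{2\log n}\le\beta^{1/3}\sqrt{2q\log\beta}.
\]
On the other hand, $\EE_P|\rv|^2=m$ and $\EE_P|\rv|^4\le3m^2$. H\"older's inequality gives
\[
\EE_P[Q]=\EE_P|\rv|\ge\sqrt{m/3}\ge\sqrt{q\beta/72}.
\]
For large $\beta$ this exceeds $\cQ_\kappa+1$, and $R/n<1$.
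\end{proof}

For fixed $\kappa$ and $\eta=1/n$, it follows that \eqref{eq:main} requires $q=\Omega(\log n)$. If $\beta$ is a large constant, then $q$ is proportional to $m$. So without a bound on $n$, convexity of the recourse function does not help.

\begin{proposition}\label{prop:eps}
Let $0<\epsilon\le1/100$ and $q\ge1/\epsilon$. There is an instance with uniform nominal distribution on $\{-1,1\}^m$ and size $n$, where $\log n\le Cq\epsilon\log(1/\epsilon)$, and there is a $P\in\PP_q$ such that $\EE_P[Q]>\cQ_{1+\epsilon}+R/n$.
\end{proposition}
\begin{proof}
Let $h_2$ be the binary entropy function, $m=4q$ and $d=\lceil mh_2(\epsilon)\rceil\le m/10$. Since $1-h_2(1/4)>1/10$, a union bound gives a binary $d\times m$ matrix in which every nontrivial sum of rows has weight greater than $q$. Let $\mathcal C$ be its kernel, written with entries $\pm1$. The uniform distribution $P$ on $\mathcal C$ then belongs to $\PP_q$.

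Put $Q(\omega)=\max_{a\in\mathcal C}a^\top\omega$. This is a longest-path problem in the layered graph whose nodes record the position and the partial syndrome. The graph has at most $2m2^d$ arcs and $(m+1)2^d$ nodes. Its unit flow polytope serves as $\Pi$. After adding redundant inequalities we may take $n=5m2^d$, which satisfies the stated bound. Also, $R\le\sqrt{2m}\cdot\sqrt{2m2^d}\le n$.

Clearly $\EE_P[Q]=m$. Fix a word of minimum weight in each coset of the kernel. For a uniformly random word, the representative of its coset has entropy $d$ bits. Let $w$ be its mean weight. Subadditivity and concavity of entropy give $d\le mh_2(w/m)$, so $w\ge\epsilon m$. Hence
\[
\cQ_{1+\epsilon}=(1+\epsilon)(m-2w)\le m-\epsilon m\le m-4 .\qedhere
\]
\end{proof}

\begin{remark}
Some assumption on $P^\star$ is necessary. There are two distributions on $\{0,1\}^m$ with the same marginals of order $\Omega(\sqrt m)$, under which the means of $\max_i\omega_i$ differ by at least $1/3$ \cite{BIVW}. This recourse function has size $m+2$ and $R\le\sqrt{2m}$. Replacing $\omega$ by $\omega_{5/6}$ changes it by at most $1/6$. Thus \eqref{eq:main} fails at logarithmic order for arbitrary nominal distributions.
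\end{remark}

\section{Conclusions}\label{sect:conclusion}
Under (A1)--(A4), the effect of moment ambiguity is governed by the ratio of the order $q$ to $\log n$. When this ratio is small, the ambiguity can be worth an inflation of $n^{\Theta(1/q)}$. When it is large, the robust problem is close to an ordinary stochastic program, and sequential sampling needs no separation step.

The results have limits. The optimal dependence on $\epsilon$ lies between $1/(\epsilon\log(1/\epsilon))$ and $\epsilon^{-3/2}$, and we have not determined it. The exponent $3/2$ enters only in Lemma~\ref{lem:truncate}. Our constants are large, so the theorem gives no numerical guarantee for mean--covariance sets. For continuous non-Gaussian components, we fix marginals of order $q$, which is stronger than fixing polynomial moments.

\appendix
\section{Proofs}\label{sect:proofs}

\begin{proof} (Proposition~\ref{prop:slack})
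Identify vectors in $\RR^n$ with diagonal matrices, and let $Z_0(\pi)=g-W^\top\pi$. Let $\bar\pi$ be a relative interior point of $\Pi$, and let $\mathcal V$ be the range of $Z_0(\bar\pi)$. Every $\pi\in\Pi$ appears with positive weight in a convex combination of points of $\Pi$ equal to $\bar\pi$. Hence $\mathcal V$ contains the range of $Z_0(\pi)$ for all $\pi\in\Pi$, and therefore for all $\pi\in\aff\Pi$. We have $\mathcal V\ne\{0\}$, since otherwise $\Pi=\aff\Pi$ would be a point. Restrict all matrices to $\mathcal V$, and put $n'=\dim\mathcal V$.

Let $\pi_0$ maximize $\log\det Z_0(\pi)$ over $\Pi$, and set
\[
Z(\pi)=Z_0(\pi_0)^{-1/2}Z_0(\pi)Z_0(\pi_0)^{-1/2}.
\]
The optimality condition at $\pi_0$ gives $\tr Z(\pi)\le n'$ on $\Pi$.

Now $\Pi=\{\pi\in\aff\Pi~|~Z(\pi)\succeq0\}$ and $Z(\pi_0)=I$, so Slater's condition holds. By conic duality, there is a $Y\succeq0$ such that the supremum of $\pi^\top b+\langle Y,Z(\pi)\rangle$ over $\aff\Pi$ equals $\max_{\pi\in\Pi}\pi^\top b$. An affine function that is bounded above on an affine space is constant. This gives \eqref{eq:slack}, and setting $\pi=\pi_0$ gives the trace bound. The sets of such matrices $Y$ are nonempty and compact, and they have a closed graph in $b$. Hence they admit a Borel selection.
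\end{proof}

\begin{proof} (Lemma~\ref{lem:truncate})
Write $\rho=e^{-\sigma}$ and $u=1-\rho$, and note that $|H|\le\sqrt n$.

\emph{Case $\sigma\le8$.} Let $\theta=\sigma/4\le2$, $\rho'=e^{-3\sigma/4}$ and $u'=1-\rho'\ge3u/4$. The definitions give
\[
U_\sigma=\N_\theta V_{\rho',\,e^\theta\rho'u,\,u}.
\]
Since $e^\theta u\le25u'$, each summand of $V_{\rho',e^\theta\rho'u,u}H$ with at most $\ell$ marks has norm at most $5^\ell$ times that of the corresponding summand of $U_{3\sigma/4}H$. By \eqref{eq:split}, we can write $G=5^\ell\sqrt n\,\N_\theta G'$ with $|G'|\le1$.

We use the following theorem of Liskevich and Perelmuter \cite{LP}. A symmetric Markov semigroup extends analytically to contractions on complex $L^p$, $1<p<\infty$, for
\[
|\arg z|\le\frac\pi2-\arctan\frac{|p-2|}{2\sqrt{p-1}}.
\]
For $p=4$ this angle is $\pi/3$. By the Marcinkiewicz--Zygmund theorem, the same contraction bound holds for Hilbert-valued functions.

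Let $\phi$ be a function of unit $L^{4/3}$ norm, with the same value space as $G'$, that annihilates all factors of degree at most $k$. Then
\[
\varphi(z):=\EE\langle\N_zG',\phi\rangle=\sum_{j=k+1}^me^{-jz}\,\EE\langle G'_j,\phi\rangle
\]
satisfies $|\varphi(z)|\le1$ for $|\arg z|\le\pi/3$. The function $\varphi$ has period $2\pi\mathrm i$, and $\pi\le2\sqrt3$. Hence $|\varphi|\le1$ on the whole line $\operatorname{Re}z=2$. Schwarz's lemma in the variable $e^{-z}$ gives $|\varphi|\le e^{-2(k+1)}$ on the line $\operatorname{Re}z=4$.

Consider $\varphi(z)\exp((k+1)z^{3/2}/4)$ on the triangle $|\arg z|\le\pi/3$, $\operatorname{Re}z\le4$. On the two slanted sides, $\operatorname{Re}z^{3/2}=0$. On the vertical side, $\operatorname{Re}z^{3/2}\le8$, because concavity of $\log\cos$ gives $\cos(3y/2)\le(\cos y)^{3/2}$ for $|y|\le\pi/3$. So the function has modulus at most one on the boundary. The maximum principle yields
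\[
|\varphi(\theta)|\le e^{-(k+1)\theta^{3/2}/4}=e^{-(k+1)\sigma^{3/2}/32}.
\]
By the Hahn--Banach theorem, this bounds the $L^4$ distance from $\N_\theta G'$ to the factors of degree at most $k$. The claim follows.

\emph{Case $\sigma>8$.} We first show that $V^i=V^i_{\zeta,1/25,1/25}$ is a contraction on Hilbert-valued $L^4$ for every complex $\zeta$ with $\nu:=|\zeta|^2+2/25\le1/10$. Write $a=E_ih$, $d=D_ih$ and $w=E_i|d|^2$. Then
\[
|V^ih|^2=|a|^2+2\operatorname{Re}\langle a,\zeta d\rangle+\big(|\zeta|^2+\tfrac1{25}\big)|d|^2+\tfrac1{25}w .
\]
The second term has $E_i$-mean zero and second moment at most $4\nu|a|^2w$. The sum of the last two terms has mean $\nu w$ and second moment at most $\nu^2E_i|d|^4$. Therefore
\[
E_i|V^ih|^4\le|a|^4+10\nu|a|^2w+2\nu^2E_i|d|^4 .
\]
On the other hand, the inequality $(y+z)^2\ge z^2/5-y^2/4$ gives
\[
E_i|h|^4=|a|^4+2|a|^2w+E_i\big(2\operatorname{Re}\langle a,d\rangle+|d|^2\big)^2\ge|a|^4+|a|^2w+\tfrac15E_i|d|^4 .
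\]
So each $V^i$ is a contraction, and so is their product.

Let $G_j$ be the Hoeffding components of $G$, and let $|z|=e^{\sigma/2}$. The function $\sum_jz^jG_j$ is obtained by applying to $H$ the maps
\[
h\mapsto(E_ih+z\rho D_ih)\oplus z\sqrt{\rho u}\,D_ih\oplus\sqrt u\,S_ih,\qquad i=1,\dots,m,
\]
and keeping the summands with at most $\ell$ marks. Since $|z|^2\rho u\le1$, its norm is pointwise at most $5^\ell|V_{z\rho,1/25,1/25}H|$. As $|z\rho|^2\le e^{-8}$, its $L^4$ norm is at most $5^\ell\sqrt n$. Cauchy's estimate gives $\|G_j\|_4\le5^\ell\sqrt n\,e^{-j\sigma/2}$. Take $\widehat G=\sum_{j\le k}G_j$ and sum over $j>k$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:poly}, case (G))
Let $k$ be the degree bound from case (P). The polynomials of degree at most $k$ that are positive semidefinite everywhere form a closed finite-dimensional cone. By approximating $Y$ in $L^2$ by $\N_\tau Y$ with $\tau\downarrow0$, we may therefore assume that $Y$ is continuous.

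Give $\{-1,1\}^{m\times N}$ the uniform distribution, with $mN$ independent components. Let $X_N\in\RR^m$ be the vector of row sums divided by $\sqrt N$. Apply case (P) to $Y(X_N)$, and average the resulting polynomial over all permutations within each row. Averaging preserves semidefiniteness, the degree bound and the error bound. An elementary symmetric polynomial of degree $j$ in signs is a polynomial of degree $j$ in their sum. Hence the average has the form $M_N(X_N)$, where $M_N$ is a symmetric matrix polynomial of degree at most $k$.

The moments of $X_N$ converge to the Gaussian moments, and the $L^2$ norms of $M_N(X_N)$ are bounded. So the coefficients of $M_N$ are bounded, and along a subsequence $M_N$ converges to a polynomial $M$. Every point of $\RR^m$ is a limit of points in the ranges of the $X_N$, so $M\succeq0$ everywhere.

Let $X_N'$ and $X_N''$ be computed from two conditionally independent noisy copies of the signs. The squared error on the cube equals
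\[
\EE\big\langle Y(X_N')-M_N(X_N),\,Y(X_N'')-M_N(X_N)\big\rangle .
\]
By the multivariate central limit theorem and uniform integrability, this converges along the subsequence to $\|\N_sY-M\|_2^2$ under the Gaussian distribution. The bound $5ne^{-t}$ is therefore preserved.
\end{proof}

\end{document}
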